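# A short variational proof of the accuracy of centered graph regularization on isotropic Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mai and Couillet [1] give a fixed-point formula for the accuracy of semi-supervised regularization with centered similarities, on a balanced mixture of two isotropic Gaussians with sample sizes proportional to the dimension. We derive it from the optimization problem itself, using two textbook Gaussian inequalities and a short induction in place of random matrix theory. The proof covers every non-increasing kernel that is $C^3$ with negative slope at the limiting distance. It also shows that the printed statement needs two corrections: a missing factor 16, and a condition on the curvature of the kernel. When this condition fails, the same proof gives the exact accuracy.

***Index Terms***— semi-supervised learning, large dimensional statistics, Gaussian comparison.

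## 1. INTRODUCTION

Centered similarities regularization [1] is a graph-based classifier designed to profit from unlabelled data in high dimensions. Its scores maximize a quadratic form on a sphere. The main result of [1], Theorem 2, gives their asymptotic accuracy and is stated there without proof.

The long version [2] analyses the method on more general mixtures, and Feofanov, Tiomoko and Virmaux [3] treat a family of linear classifiers containing its linearization. Both work from the closed form of the solution, which involves the resolvent of a spiked random matrix. That route requires asymptotics of the resolvent for the mean of the scores and second-order asymptotics for their variance. Under a norm constraint, one must also locate the Lagrange multiplier relative to the spectrum.

In this article we estimate only the *value* of the objective. One lemma reduces it to an explicit function of four real variables, whose first-order condition is the fixed-point equation of [1]. The same lemma shows that score vectors with a non-Gaussian histogram are suboptimal. No resolvent estimate, limiting spectral law or theorem on spiked matrices is used.

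The closest argument we know is that of Montanari and Richard [4] for non-negative PCA. They match a Sudakov–Fernique upper bound with a lower bound from the state evolution of a message passing algorithm. Here the matching bound comes from deleting one row of a Gaussian matrix and transposing the rest, a step borrowed from bidiagonalization [5]. Related maxima on spheres are studied spectrally in [6], and empirical distributions are identified by Gaussian comparison in [7]. The kernel expansion follows El Karoui [8] and Couillet and Benaych-Georges [9], and we prove the case we need.

The article is organized as follows. Section 2 recalls the method, states the theorem and lists its differences from the printed one. Section 3 gives the proof. Section 4 shows on an example that both corrections are necessary.

## 2. BACKGROUND

### 2.1. Regularization with centered similarities

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have class vector $y\in\{-1,1\}^n$. The first $n_{[l]}$ points are labelled and the other $n_{[u]}$ are not. For a non-increasing function $h$, set
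$$W=\Big\{h\big(\tfrac1p\|x_i-x_j\|^2\big)\Big\}_{i,j=1}^n,\qquad \hat W=PWP,\qquad P=I_n-\tfrac1n1_n1_n^{\mathsf T}.$$
Given $e>0$, the score vector $\hat f$ solves
$$\max_{f\in\mathbb R^n} f^{\mathsf T}\hat Wf\quad\text{s.t.}\quad f_{[l]}=y_{[l]},\quad \|f_{[u]}\|^2=n_{[u]}e^2,\tag{1}$$
and $x_i$ is classified by the sign of $\hat f_i$. Ties between maximizers, if any, are broken symmetrically in the unlabelled indices. In [1] the solution is written
$$\hat f_{[u]}=\big(\alpha I-\hat W_{[uu]}\big)^{-1}\hat W_{[ul]}y_{[l]},\qquad \alpha>\|\hat W_{[uu]}\|.\tag{2}$$
A feasible vector of this form is indeed the unique maximizer, because for every feasible $f$,
$$\hat f^{\mathsf T}\hat W\hat f-f^{\mathsf T}\hat Wf=(\hat f-f)_{[u]}^{\mathsf T}\big(\alpha I-\hat W_{[uu]}\big)(\hat f-f)_{[u]}.\tag{3}$$

### 2.2. Accuracy in high dimensions

**Assumption 1.** *The pairs $(x_i,y_i)$ are i.i.d. and $y_i$ is uniform on $\{-1,1\}$. Given $y_i=(-1)^k$, $k\in\{1,2\}$, we have $x_i\sim\mathcal N(\mu_k,I_p)$, where $0<\|\mu_1-\mu_2\|=O(1)$. As $p\to\infty$, the ratios $c_{[l]}=n_{[l]}/p$ and $c_{[u]}=n_{[u]}/p$ stay in a compact subset of $(0,\infty)$.*

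For $i>n_{[l]}$, let $\mathcal P_i$ be the probability, given $y$, that $x_i$ is correctly classified. Statements on $\mathcal P_i$ pass to the unconditional probability by averaging. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let Assumption 1 hold and fix $e>0$. Let $h$ be non-increasing and $C^3$ near $2$, with $h'(2)<0$. Put*
$$s=\tfrac14\|\mu_1-\mu_2\|^2,\qquad\gamma=-h''(2)/h'(2).$$
*There is a unique $r_{\rm ctr}>0$ such that*
$$r_{\rm ctr}=\Big(1-\frac{g^2}{s^2c_{[u]}}\Big)^{-1}\Big[\frac1s+\frac{g^2}{s^2c_{[u]}}+\frac{(1-g)^2}{s^2c_{[l]}}\Big],\tag{4}$$
*where*
$$g=\frac{c_{[u]}m_0}{c_{[u]}m_0+c_{[l]}},\qquad m_0=\frac e{\sqrt{1+r_{\rm ctr}}}.$$
*We have*
$$\mathcal P_i-\Phi\big(1/\sqrt{r_{\rm ctr}}\big)=o_P(1)\tag{5}$$
*under either of the following conditions:*

*(a) $(\gamma-1)g\le s$ for all large $p$;*

*(b) for some $\varepsilon_0>0$, with probability tending to one, $\hat f$ has the form (2) with $\alpha\ge\|\hat W_{[uu]}\|+\varepsilon_0$.*

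*Whether or not these conditions hold,*
$$\mathcal P_i-\Phi\Big(\frac{m_*}{\sqrt{e^2-m_*^2}}\Big)=o_P(1),\qquad m_*=\min\{m_0,m_1\},\tag{6}$$
*where $m_1=\dfrac{s\,c_{[l]}}{c_{[u]}(\gamma-1-s)}$ if $\gamma>1+s$, and $m_1=\infty$ otherwise.*

Equations (4)–(5) are [1, Theorem 2], with three differences.

- **The constant.** Equation (10) of [1] has $\|\mu_1-\mu_2\|^4=16s^2$ where (4) has $s^2$. Also, the factor $1/2\pi$ in its definition of $\Phi$ should be $1/\sqrt{2\pi}$.
- **The curvature.** Neither (a) nor (b) appears in [1], but (5) can fail without them. Condition (a) holds for every $e$ when $\gamma\le1+s$. This includes the kernel $h(t)=\exp(-t)$ of [1, Fig. 1].
- **The slope.** We read "decreasing" in [1] as including $h'(2)<0$, and do not treat $h'(2)=0$. Some such condition is needed. If $h$ is constant near $2$, then $W$ is a fixed matrix with probability tending to one, and the accuracy tends to $1/2$.

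It is convenient to rewrite (4). For $m\ge0$, let
$$H(m)=m^2\Big(1+\frac1s+\frac{c_{[l]}+c_{[u]}e^2}{s^2(c_{[l]}+c_{[u]}m)^2}\Big).$$
After clearing the first factor, (4) reads
$$r_{\rm ctr}=\frac1s+\frac{(1-g)^2}{s^2c_{[l]}}+\frac{g^2(1+r_{\rm ctr})}{s^2c_{[u]}},\qquad\text{that is,}\qquad H(m_0)=e^2.\tag{7}$$
The function $H$ is continuous and strictly increasing, with $H(0)=0$ and $H(e)>e^2$. This proves that $r_{\rm ctr}$ exists and is unique. Moreover, (a) says exactly that $m_0\le m_1$, in which case (6) is (5). It remains to prove (6) and case (b).

## 3. PROPOSED PROOF

Beyond elementary probability, we use two facts.

- **Gaussian Poincaré inequality** [10, Section 3.7]. A $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$.
- **Sudakov–Fernique inequality** [11, Theorem 2.2.3]. Let $U,U'$ be continuous Gaussian processes on a compact set, with the same mean function. If $\mathbb E(U_t-U_{t'})^2\le\mathbb E(U'_t-U'_{t'})^2$ for all $t,t'$, then $\mathbb E\max U\le\mathbb E\max U'$.

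### 3.1. A Gaussian maximization problem

Let $S$ be the unit sphere of $\mathbb R^N$. The Gaussian width of a nonempty closed set $T\subset S$ is $\omega(T)=\mathbb E\max_{\phi\in T}\eta^{\mathsf T}\phi\le\sqrt N$, where $\eta\sim\mathcal N(0,I_N)$.

**Lemma 1.** *Let $G\in\mathbb R^{p\times N}$ have i.i.d. $\mathcal N(0,1)$ entries, let $v\in\mathbb R^p$ be a unit vector, and let $a,b\ge0$. Then*
$$M(T)=\max_{\phi\in T}\|a\sqrt p\,v+bG\phi\|$$
*has variance at most $b^2$, and*
$$\mathbb EM(T)\le\sqrt{(a^2+b^2)p}+b\,\omega(T).\tag{8}$$
*If $a>0$, then also*
$$\mathbb EM(S)\ge\sqrt{(a^2+b^2)p}+b\sqrt N-6(a^2+b^2)^{3/2}/a^2.\tag{9}$$

*Proof.* The variance bound holds because $M(T)$ is $b$-Lipschitz in $G$.

The upper bound is the classical Chevet–Gordon comparison. Write $M(T)$ as the maximum of $a\sqrt p\,w^{\mathsf T}v+b\,w^{\mathsf T}G\phi$ over unit vectors $w$ and $\phi\in T$. For unit vectors,
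$$\|w-w'\|^2+\|\phi-\phi'\|^2-\|w\phi^{\mathsf T}-w'\phi'^{\mathsf T}\|_F^2=2(1-w^{\mathsf T}w')(1-\phi^{\mathsf T}\phi')\ge0.$$
So the expected maximum can only increase if $w^{\mathsf T}G\phi$ is replaced by $w^{\mathsf T}\xi+\eta^{\mathsf T}\phi$, with $\xi,\eta$ independent standard Gaussian vectors. It becomes $\mathbb E\|a\sqrt p\,v+b\xi\|+b\,\omega(T)$, and Jensen's inequality gives (8).

For (9), assume by homogeneity that $a^2+b^2=1$. Consider the deficit
$$\Delta(p,N)=\sqrt p+b\sqrt N-\mathbb EM(S).$$
By rotation invariance it does not depend on $v$, so take $v=(1,0,\dots,0)^{\mathsf T}$. Let $\eta^{\mathsf T}$ be the first row of $G$ and $G'$ the remaining rows. For $p\ge2$, restrict to $w=(a,bw')$ with $\|w'\|=1$, and maximize over $\phi$:
$$M(S)\ge a^2\sqrt p+b\max_{\|w'\|=1}\|a\eta+bG'^{\mathsf T}w'\|.$$
Rescaling $\eta$ to length $\sqrt N$ costs, in expectation, at most
$$\mathbb E\big|\|\eta\|-\sqrt N\big|\le\mathbb E\big|\|\eta\|^2-N\big|/\sqrt N\le2.$$
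Since $\eta$ is independent of $G'$, the last maximum is then *the original problem, with the same $a$ and $b$, in dimensions $(N,p-1)$*. Hence
$$\mathbb EM(S)\ge a^2\sqrt p+b\big(\sqrt N+b\sqrt{p-1}-\Delta(N,p-1)\big)-2,$$
and therefore
$$\Delta(p,N)\le3+b\,\Delta(N,p-1).$$
For $p=1$ we have $M(S)=a+b\|\eta\|$, so $\Delta(1,N)\le3$. Induction on $p+N$ gives $\Delta\le3/(1-b)\le6/a^2$. ∎

### 3.2. Expansion of the centered similarities

Distances are invariant under translation, so we may take $x_i=y_i\mu+z_i$ with $\|\mu\|^2=s$ and $z_i\sim\mathcal N(0,I_p)$. Put
$$\kappa=-2h'(2)>0,\qquad\beta=\frac{h(0)-h(2)}\kappa\ge0,\qquad\zeta_i=\frac{\|z_i\|^2-p}{\sqrt{2p}}.$$
The $\zeta_i$ are i.i.d. and independent of $y$. They have mean $0$, variance $1$ and bounded fourth moment, and they converge in law to $\mathcal N(0,1)$.

**Lemma 2.** *On an enlarged probability space there is a standard Gaussian matrix $G\in\mathbb R^{p\times n}$, independent of $(y,\zeta)$, such that $\tilde X=\mu y^{\mathsf T}+G$ satisfies*
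$$\Big\|\frac{\hat W}\kappa-P\Big(\frac{\tilde X^{\mathsf T}\tilde X+\gamma\,\zeta\zeta^{\mathsf T}}p+(\beta-1)I_n\Big)P\Big\|=o_P(1).$$
*Moreover, $\|\hat W\|=O_P(1)$.*

*Proof.* Write $z_i=\rho_iv_i$, where the direction $v_i$ is uniform on the unit sphere and independent of the radius $\rho_i$. Let $\psi_i=\rho_i^2/p-1=\sqrt{2/p}\,\zeta_i$. Let $\Omega$ and $K$ have zero diagonals and off-diagonal entries $\Omega_{ij}=v_i^{\mathsf T}v_j$ and $K_{ij}=\Omega_{ij}^2-1/p$.

Denote by $O_*(p^{-a})$ a variable whose $L^k$ norm is $O(p^{-a})$ for each fixed $k$. Then $\psi_i$, $\Omega_{ij}$ and $\rho_i\rho_j/p-1$ are $O_*(p^{-1/2})$, and $\mu^{\mathsf T}z_i=O_*(1)$. Thus, for $i\ne j$,
$$\delta_{ij}:=\tfrac1p\|x_i-x_j\|^2-2=\psi_i+\psi_j-2\Omega_{ij}+O_*(p^{-1}).\tag{10}$$
By Markov's inequality and a union bound, $\max_i|\psi_i|$ and $\max_{i\ne j}|\delta_{ij}|$ are $o_P(1)$.

*Resampling the radii.* Let $G$ have columns $\rho_i'v_i$, where the $\rho_i'$ are fresh independent copies of the $\rho_i$. This matrix is standard Gaussian and independent of $(y,\zeta)$. By (8) with $a=0$, $\|G\|=O_P(\sqrt p)$. Hence $\|\tilde X\|=O_P(\sqrt p)$, and
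$$\|X-\tilde X\|\le\|G\|\max_i|\rho_i/\rho_i'-1|=o_P(\sqrt p),\qquad\|\Omega\|\le1+\frac{\|G\|^2}{\min_i\rho_i'^2}=O_P(1).$$

*Taylor expansion.* Expand $h(2+\delta_{ij})$ to second order, keeping the linear term exact and using (10) in the quadratic term. With $\Psi=\operatorname{diag}(\psi)$, this gives
$$W=\tau1_n^{\mathsf T}+1_n\tau^{\mathsf T}+\frac\kappa pX^{\mathsf T}X+h''(2)\psi\psi^{\mathsf T}+\kappa(\beta-1)I_n+2h''(2)(K-\Psi\Omega-\Omega\Psi)+\mathcal E,$$
where
$$\tau_i=\tfrac12h(2)+h'(2)\big(\|x_i\|^2/p-1\big)+h''(2)\big(\psi_i^2/2+1/p\big).$$
On an event of probability tending to one, the off-diagonal entries of $\mathcal E$ are $O_*(p^{-3/2})$, so their Frobenius norm is $O_P(p^{-1/2})$. Its diagonal entries are $-2h''(2)(\psi_i^2+1/p)$. Thus $\|\mathcal E\|=o_P(1)$.

The projection $P$ removes the terms in $\tau$. Also $\|\Psi\Omega\|=o_P(1)$ and $h''(2)\psi\psi^{\mathsf T}=\kappa\gamma\,\zeta\zeta^{\mathsf T}/p$. It remains to show that $\|K\|=o_P(1)$.

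*The matrix $K$.* Given $v_i$ and $v_j$ with $i\ne j$, the entry $(K^2)_{ij}$ is a sum of $n-2$ i.i.d. terms $K_{ik}K_{kj}=O_*(p^{-2})$. Their conditional mean is
$$\frac{1+2\Omega_{ij}^2}{p(p+2)}-\frac1{p^2}=\frac{2K_{ij}}{p(p+2)}=O_*(p^{-3}).$$
So $\mathbb E[(K^2)_{ij}^2]=O(np^{-4}+n^2p^{-6})=O(p^{-3})$. Since also $(K^2)_{ii}=O_*(p^{-1})$, we get $\mathbb E\|K\|^4\le\mathbb E\|K^2\|_F^2=O(1/p)$. ∎

### 3.3. Reduction to four variables

By (7), $m_0$ and $m_*$ are continuous in $(s,c_{[l]},c_{[u]})$. Since $m_*\le m_0\le e\sqrt s$, both extend continuously by $0$ at $s=0$. It therefore suffices to argue along subsequences on which $s,c_{[l]},c_{[u]}$ converge. In the rest of Section 3 these letters denote the limits, and $s=0$ is allowed.

By the law of large numbers, $y_{[u]}$, $1_{n_{[u]}}$ and $\zeta_{[u]}$, divided by $\sqrt{n_{[u]}}$, are asymptotically orthonormal. With probability tending to one, Gram–Schmidt turns them into orthogonal vectors $y_{[u]},\bar1,\bar\zeta$ of length $\sqrt{n_{[u]}}$, moving each by $o_P(\sqrt p)$. Let $V\subset\mathbb R^{n_{[u]}}$ be their orthogonal complement, of dimension $N=n_{[u]}-3$, and let $S$ be its unit sphere. We embed $V$ in $\mathbb R^n$ by padding with zeros.

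The feasible vectors of (1) are the vectors $f=f(\theta,\phi)$ with $f_{[l]}=y_{[l]}$ and
$$f_{[u]}=m\,y_{[u]}+t\,\bar1+q\,\bar\zeta+\sigma\sqrt{n_{[u]}}\,\phi,\tag{11}$$
where $\phi\in S$ and $\theta=(m,t,q,\sigma)$ lies in the hemisphere $\Theta=\{\|\theta\|=e,\ \sigma\ge0\}$. Let $F(\theta,\phi)=f^{\mathsf T}\hat Wf/(\kappa p)$ be the normalized objective. Define
$$\ell=c_{[l]}+c_{[u]}m,\qquad R=c_{[l]}+c_{[u]}e^2-\frac{c_{[u]}^2t^2}{c_{[l]}+c_{[u]}},\qquad A=\sqrt{s\ell^2+R},$$
and, for $\lambda\in[0,1]$,
$$J_\lambda(\theta)=(A+\lambda c_{[u]}\sigma)^2+\gamma c_{[u]}^2q^2+(\beta-1)R.$$

**Lemma 3.** *Uniformly in $\theta\in\Theta$,*
$$\max_{\phi\in S}F(\theta,\phi)=J_1(\theta)+o_P(1).$$
*Let $T\subset S$ be a closed set determined by $(y,\zeta)$, with $\omega(T)\le\lambda\sqrt{n_{[u]}}$ with probability tending to one. Then, uniformly in $\theta$,*
$$\max_{\phi\in T}F(\theta,\phi)\le J_\lambda(\theta)+o_P(1).$$
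*Here a maximum over the empty set is $-\infty$.*

*Proof.* Fix $\theta$. The following three quantities do not depend on $\phi$, and by the law of large numbers they converge in probability:
$$y^{\mathsf T}Pf/p\to\ell,\qquad\zeta^{\mathsf T}Pf/p\to c_{[u]}q,\qquad\|Pf\|^2/p\to R.$$
Lemma 2 then gives, uniformly in $\phi$,
$$F(\theta,\phi)=\|\tilde XPf\|^2/p^2+\gamma c_{[u]}^2q^2+(\beta-1)R+o_P(1).$$

Write $Pf=f^\circ+\sigma\sqrt{n_{[u]}}\,\phi$, where $f^\circ\perp V$ does not depend on $\phi$. With $d=\tilde Xf^\circ/p$,
$$\frac{\|\tilde XPf\|}p=\frac1{\sqrt p}\Big\|\sqrt p\,d+\sigma\sqrt{n_{[u]}/p}\;G\phi\Big\|.\tag{12}$$
Given $(y,\zeta)$, the vector $d$ is Gaussian with mean $\mu\,y^{\mathsf T}Pf/p$ and covariance $\|f^\circ\|^2p^{-2}I_p$. It is independent of the restriction of $G$ to $V$, because $f^\circ\perp V$. In probability,
$$\|d\|^2\to s\ell^2+R-c_{[u]}\sigma^2=A^2-c_{[u]}\sigma^2\ge c_{[l]}>0.$$

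Apply Lemma 1 conditionally on $(y,\zeta,d)$, with $a=\|d\|$ and $b=\sigma\sqrt{n_{[u]}/p}$, so that $a^2+b^2\to A^2$. By Chebyshev's inequality, the maximum of (12) over $S$ is $A+c_{[u]}\sigma+o_P(1)$. Its maximum over $T$ is at most $A+\lambda c_{[u]}\sigma+o_P(1)$.

This proves both claims for fixed $\theta$. Finally, $J_\lambda$ is continuous, and $F$ is Lipschitz in $\theta$ with constant $O(\|\hat W\|)=O_P(1)$, uniformly in $\phi$. A finite net of $\Theta$ gives uniformity. ∎

**Lemma 4.** *The set $\Theta_*$ of maximizers of $J_1$ on $\Theta$ is finite. Each maximizer has $t=0$, $\sigma>0$ and $m=m_*$. If $m_*<m_0$, each has $q\ne0$.*

*Proof.* Expand
$$J_1=s\ell^2+\beta R+2c_{[u]}\sigma A+c_{[u]}^2\sigma^2+\gamma c_{[u]}^2q^2,$$
and consider a maximizer. If $t\ne0$, replacing $(t,\sigma)$ by $(0,\sqrt{t^2+\sigma^2})$ increases $R$, $A$ and $\sigma$, hence $J_1$. So $t=0$. At $\sigma=0$ the $\sigma$-direction is tangent to the sphere and $\partial_\sigma J_1=2c_{[u]}A>0$. So $\sigma>0$.

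Now take $m$ and $q^2\ge0$ as variables, with $\sigma=\sqrt{e^2-m^2-q^2}$. The first-order conditions are
$$\frac m\sigma=\frac{s\ell}A,\qquad\qquad\gamma-1\le\frac A{c_{[u]}\sigma}\quad\text{with equality if }q\ne0.\tag{13}$$
If $s=0$, the first gives $m=0=m_*$.

Let $s>0$. Changing the sign of a negative $m$ increases $J_1$, and (13) excludes $m=0$. Hence $m>0$. The first condition gives $H(m)=m^2+\sigma^2=e^2-q^2$, so by (7),
$$m\le m_0,\quad\text{with equality exactly when }q=0.$$
The second condition becomes $\gamma-1\le s+sc_{[l]}/(c_{[u]}m)$, so
$$m\le m_1,\quad\text{with equality if }q\ne0.$$
Therefore $m=\min\{m_0,m_1\}$.

For any $s\ge0$, either $q=0$ or (13) determines $\sigma$. So $\Theta_*$ is finite. ∎

### 3.4. Performance analysis

*Proof of (6).* Write $\hat f=f(\hat\theta,\hat\phi)$. By Lemma 3 and compactness, $\operatorname{dist}(\hat\theta,\Theta_*)=o_P(1)$. We now identify the histogram of the scores.

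Let $\chi:\{-1,1\}\times\mathbb R\to\mathbb R$ be bounded and $1$-Lipschitz in its second argument. Set
$$\Lambda(\theta,\phi)=\frac1{n_{[u]}}\sum_{i>n_{[l]}}\chi\big(y_i,f_i(\theta,\phi)\big),\qquad\Lambda_*=\mathbb E\,\chi\Big(Y,\ m_*Y+\sqrt{e^2-m_*^2}\,Z\Big),$$
where $Y$ is a uniform sign and $Z\sim\mathcal N(0,1)$ is independent of it. Formula (11) defines $\Lambda$ for all $\phi\in\mathbb R^{n_{[u]}}$. It is $e$-Lipschitz in $\phi$, and $1$-Lipschitz in $\theta$ when $\phi\in S$. For $\varepsilon\in(0,e)$, consider the set of bad directions
$$T=\Big\{\phi\in S:\ \max_{\theta\in\Theta_*}|\Lambda(\theta,\phi)-\Lambda_*|\ge\varepsilon\Big\},$$
which is determined by $(y,\zeta)$.

*The set $T$ has small width.* Let $\eta\sim\mathcal N(0,I_{n_{[u]}})$ be independent of everything else, and put $\bar\eta=\eta/\sqrt{n_{[u]}}$. For $\theta\in\Theta_*$, the unlabelled entries of $f(\theta,\bar\eta)$ are $m_*y_i+q\zeta_i+\sigma\eta_i$, up to a vector of norm $o_P(\sqrt p)$. Here $q^2+\sigma^2=e^2-m_*^2$ and $\zeta_i$ is asymptotically standard normal. The law of large numbers thus gives $\Lambda(\theta,\bar\eta)\to\Lambda_*$ in probability.

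It follows that $\operatorname{dist}(\bar\eta,T)\ge\varepsilon/(2e)$ with probability tending to one. In particular, outside a set of $(y,\zeta)$ of vanishing probability, this event has conditional probability at least $1/2$. Since $2\bar\eta^{\mathsf T}\phi=1+\|\bar\eta\|^2-\|\bar\eta-\phi\|^2$ on $S$, we then have
$$\frac{\omega(T)}{\sqrt{n_{[u]}}}=1-\frac12\,\mathbb E_\eta\operatorname{dist}(\bar\eta,T)^2\le\lambda:=1-\frac{\varepsilon^2}{16e^2}.$$

*The maximizer avoids $T$.* We have $J_\lambda\le J_1$ on $\Theta$. The inequality is strict on $\Theta_*$, where $\sigma>0$. By compactness, $\max J_\lambda<\max J_1$. Lemma 3 now shows that $\hat\phi\notin T$ with probability tending to one, and so
$$|\Lambda(\hat\theta,\hat\phi)-\Lambda_*|\le\varepsilon+o_P(1).$$

*Conclusion.* As $\varepsilon$ and $\chi$ are arbitrary, the empirical law of the unlabelled pairs $(y_i,\hat f_i)$ converges weakly, in probability, to the law of $(Y,\ m_*Y+\sqrt{e^2-m_*^2}\,Z)$. The limiting score has no atom at zero, since $m_*<e$. In each class, the fraction of correctly classified points therefore tends to $\Phi(m_*/\sqrt{e^2-m_*^2})$, in probability and hence in $L^1$. By exchangeability within a class, $\mathcal P_i$ is the conditional expectation, given $y$, of this fraction for the class of $x_i$. This proves (6). ∎

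*Proof of (5) under (b).* It suffices to show that $m_*=m_0$. Otherwise, by Lemma 4, $J_1$ has two maximizers $(m_*,0,\pm q,\sigma)$ with $q\ne0$. By Lemma 3, each yields a feasible vector at which $F$ is within $o_P(1)$ of its maximum. These two vectors are at least $2|q|\sqrt{n_{[u]}}$ apart, so one of them is at least $|q|\sqrt{n_{[u]}}$ away from $\hat f$. Then (3) and (b) give $\varepsilon_0q^2n_{[u]}\le o_P(p)$, a contradiction. This completes the proof of Theorem 1. ∎

## 4. THE CORRECTIONS ON AN EXAMPLE

Take $s=c_{[l]}=c_{[u]}=1$ and $e^2=3$. Then $H(1)=3$, so $m_0=1$, $g=1/2$ and $r_{\rm ctr}=2$.

For $h(t)=\exp(-t)$ we have $\gamma=1$. Condition (a) holds, and the accuracy tends to $\Phi(1/\sqrt2)\approx0.76$. The equation printed in [1] would instead give $r_{\rm ctr}=1+\frac1{4(1+m_0)^2}\le\frac54$, hence an accuracy above $0.81$. The factor 16 is therefore needed.

There is an independent check of this constant. As $e\to0$, equation (4) gives $r_{\rm ctr}\to1/s+1/(s^2c_{[l]})$. This agrees with the performance of Laplacian regularization recalled in [2, Section 2.2], which the centered method should recover in that limit.

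For $h(t)=\exp(-4t)$ we have $\gamma=4$ and $m_1=1/2<m_0$. By (6), the accuracy tends to $\Phi(1/\sqrt{11})\approx0.62$. So (5) fails for this Gaussian kernel even with the right constant. The cause is visible in Lemma 4. Once $m$ reaches $m_1$, a larger $e$ adds no signal, and the scores acquire a component along $\zeta$. This vector records the lengths of the noise vectors and is independent of the classes. The rank-one term $\zeta\zeta^{\mathsf T}$ responsible for this already appears in the kernel expansions of [8, 9].

## 5. CONCLUDING REMARKS

Under Assumption 1, for a non-increasing kernel that is $C^3$ near $2$ with $h'(2)<0$, the accuracy of centered regularization follows from a Taylor expansion and Lemma 1. The recursion $\Delta(p,N)\le3+b\,\Delta(N,p-1)$ takes the place of the resolvent analysis. It contracts because the labelled data keep $a$ away from zero.

The argument uses the rotation invariance of the noise. It covers the model of [1], but does not by itself extend to the general covariances of [2] or the concentrated data of [3].
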